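# When do singular spaces find a descent direction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for the structured distance to singularity improves a singular matrix by solving a least-squares problem over a linear space of singular matrices that contains it. We ask when some such space improves every nonstationary matrix or, equivalently, when these spaces span the tangent space. For sparsity patterns they always do. For complex transitive structures of order $n\ge3$, they do at a generic singular matrix. For real transitive structures of order $n\ge 3$ and dimension at least $2n$, the only generic exceptions are semidefinite matrices in structures that a change of basis makes symmetric. For Toeplitz and Hankel matrices of order at least four, we answer the question at every singular matrix.

The answer governs the cost of Tikhonov regularization with a fixed parameter $\varepsilon$. Consider a nondegenerate minimizer of a real Hankel problem of order at least four. If it is indefinite, an explicit random choice of spaces gives local linear convergence in expectation, at a rate independent of $\varepsilon$. If it is semidefinite, every choice of spaces needs at least a constant times $1/\varepsilon$ iterations near it to turn the kernel by a fixed angle.

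## 1. Introduction

Let $\mathcal T\subset\mathbb F^{n\times n}$ be a linear structure, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and let $A\in\mathcal T$. The structured distance to singularity problem asks for a singular matrix in $\mathcal T$ that is nearest to $A$ in the Frobenius norm. Numerical approaches include variable projection [9, 18], matrix differential equations [12], and Newton's method applied to the stationarity conditions [8]. See [15] for a recent survey.

Nyman [16] proposed a method based on *singular spaces*, which are linear spaces containing only singular matrices. In its nonregularized form, the method chooses a singular space $S$ through the current iterate $M$ and moves to the point of $\mathcal T\cap S$ nearest to $A$. Two observations in [16] motivate regularizing this iteration. First, the singular spaces through a real matrix of rank $n-1$ all meet a certain $n$-dimensional affine space in that matrix alone [16, Proposition 2.13]. Second, for symmetric structures, alternating between left and right kernel constraints makes no progress [16, Example 3.6]. For the regularized method, spaces defined by a rectangular zero block attain the best possible single step [16, Theorem 3.9].

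These results leave a basic question open: *can the method stop at a nonstationary point even if it always chooses the best singular space?* This depends on the linear span of the singular spaces through $M$, which can be much larger than their union. We call $M$ *spanning* if that span is the whole tangent space.

We show that every singular matrix is spanning for every sparsity pattern (Proposition 2.2). Our main result, Theorem 2.5, concerns *transitive* structures, those whose complexification maps every nonzero vector onto all of $\mathbb C^n$. They include Toeplitz, Hankel and symmetric matrices, and their dimension is at least $2n-1$.

For $n\ge3$, a generic singular matrix in a complex transitive structure is spanning. Over $\mathbb R$, in dimension at least $2n$, the only generic obstruction is semidefiniteness in a symmetrizable structure. The dimension assumption cannot be dropped (Example 2.12). The proof uses a classification that may be of separate interest. A transitive space of dimension at least $2n$ either maps a generic pair of vectors to every pair of vectors, or is symmetrizable (Theorem 2.7).

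We then study convergence rates, which are not analyzed in [16]. For real symmetric structures, under a gap condition on the singular values, the default spaces of [16] need at least a constant times $1/\varepsilon$ inner iterations to turn the kernel by a fixed angle. Near semidefinite matrices of rank $n-1$, this holds for all singular spaces (Theorem 3.3). In contrast, near a nondegenerate minimizer that is spanning in a locally uniform way, the best spaces give a linear rate independent of $\varepsilon\ge0$. For real transitive symmetric structures with $n\ge4$ and indefinite minimizers, an explicit randomized procedure attains such a rate (Theorem 3.4).

Transitive spaces are studied in [2, 4] and, under the name 1-generic, in [6]. Linear spaces on the generic and the generic symmetric determinantal varieties are studied in [3, 14]. The span of the lines through a point is an established tool for complex Fano manifolds [13], whereas our hypersurfaces are singular and may be real. One step in the proof of Theorem 2.7 adapts an argument of Ancona and Ottaviani [1].

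### Notation

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert$, $\operatorname{dist}$ | The Frobenius or Euclidean norm, and the associated distance. |
| $\sigma_1\ge\dots\ge\sigma_n$ | The singular values of a matrix. |
| $M^\dagger$ | The Moore–Penrose pseudoinverse. |
| $\langle v,w,\dots\rangle$ | The linear span. |
| $\mathcal X$ | The set of singular matrices in $\mathcal T$. |
| $\mathcal S_v$ | The singular space $\{C\in\mathbb F^{n\times n}:Cv=0\}$. |
| $\mathrm{Sym}_n$ | The matrices with $C^T=C$, over either field. |

A *plane* is a two-dimensional linear subspace. A property holds *generically* on an irreducible complex variety if it holds outside a proper algebraic subset. For real objects, genericity refers to the complexification.

## 2. The span of the singular spaces through a matrix

Section 2.1 introduces spanning matrices through one positive and one negative result. Section 2.2 treats transitive structures.

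### 2.1. Spanning matrices

For $M\in\mathcal X$, define
$$
\operatorname{Star}(M)=\{N\in\mathcal T:\det(M+tN)\equiv0\},\qquad
\mathcal T_M=\{N\in\mathcal T:\operatorname{trace}(\operatorname{adj}(M)N)=0\}.
$$
The first set is the union of the singular spaces in $\mathcal T$ that contain $M$. The second is the tangent space defined by the equation $\det=0$. Differentiating at $t=0$ gives $\operatorname{Star}(M)\subset\mathcal T_M$. If $M$ has rank $n-1$ and kernel $\langle v\rangle$, then $\mathcal T_M=\{N\in\mathcal T:Nv\in\operatorname{im}M\}$.

**Definition 2.1.** A matrix $M\in\mathcal X$ is *spanning* if $\operatorname{Star}(M)$ spans $\mathcal T_M$.

**Proposition 2.2.** *Suppose that $\mathcal T=\mathcal R_1\oplus\dots\oplus\mathcal R_n$, where the matrices in $\mathcal R_i$ vanish outside row $i$. Then every $M\in\mathcal X$ is spanning. In particular, this holds for every sparsity pattern.*

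*Proof.* Let $\ell(N)=\operatorname{trace}(\operatorname{adj}(M)N)$. Since the determinant is linear in each row, $\mathcal R_i\cap\ker\ell\subset\operatorname{Star}(M)$. This subspace contains the component $M_i$ of $M$, because $\ell(M_i)=\det M=0$.

The space $\mathcal T_M$ is spanned by these subspaces and the differences $E-F$ with $E\in\mathcal R_i$, $F\in\mathcal R_j$, $i\ne j$ and $\ell(E)=\ell(F)=1$. Let $d$ be the determinant as a bilinear function of rows $i$ and $j$, the other rows being those of $M$. Put $c=d(E,F)$. Then
$$
d\bigl(M_i+tE,\;M_j+t(cM_j-F)\bigr)=t(1-1)+t^2(c-c)=0.
$$
Thus $E-F+cM_j\in\operatorname{Star}(M)$, and $E-F$ lies in the span. ∎

The next lemma identifies an obstruction. It applies to all singular spaces, including those that contain nonsymmetric matrices.

**Lemma 2.3.** *Let $M$ be real, symmetric and semidefinite of rank $n-1$, with unit null vector $v$, and let $\kappa\ge\sigma_1(M)/\sigma_{n-1}(M)$. For every real singular space $S\ni M$ and every real symmetric $N$,*
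$$
\|Nv\|\le(1+\sqrt\kappa)\operatorname{dist}(N,S).
$$
*In particular, if $\mathbb F=\mathbb R$ and $M\in\mathcal T\subset\mathrm{Sym}_n$, then $\operatorname{Star}(M)=\mathcal T\cap\mathcal S_v$.*

*Proof.* Let $C$ be the orthogonal projection of $N$ onto $S$, and put $E=N-C$. For small $t$, the Schur complement of the block of $M+tC$ on $v^\perp$ is
$$
t\,v^TCv-t^2\,v^TCM^\dagger Cv+O(t^3),
$$
and it vanishes. Hence $b=Cv$ and $c=C^Tv$ lie in $v^\perp$ and satisfy $c^TM^\dagger b=0$.

The form defined by $M^\dagger$ is definite on $v^\perp$ and takes equal values at $b+c$ and $b-c$. Therefore
$$
\|b+c\|\le\sqrt\kappa\,\|b-c\|=\sqrt\kappa\,\|(E-E^T)v\|\le2\sqrt\kappa\,\|E\|.
$$
The result follows from $Nv=\frac12(b+c)+\frac12(E+E^T)v$. ∎

### 2.2. Transitive structures

**Definition 2.4.** The structure $\mathcal T$ is *transitive* if, for all nonzero $x,v\in\mathbb C^n$, some $N\in\mathcal T$ satisfies $x^TNv\ne0$. It is *symmetrizable* if $G\mathcal T\subset\mathrm{Sym}_n$ for some invertible $G\in\mathbb F^{n\times n}$.

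We use complex vectors in this definition even when $\mathbb F=\mathbb R$. Hankel matrices form a transitive structure, because a product of nonzero polynomials is nonzero. Multiplication by the row-reversal matrix $J$ turns Toeplitz matrices into Hankel matrices, so the Toeplitz structure is transitive and symmetrizable. Any structure containing a transitive one is transitive.

**Theorem 2.5.** *Let $n\ge3$, let $\mathcal T$ be transitive, and let $M\in\mathcal X$ be generic.*

1. *If $\mathbb F=\mathbb C$, then $M$ is spanning.*
2. *If $\mathbb F=\mathbb R$, $\dim\mathcal T\ge2n$ and $\mathcal T$ is not symmetrizable, then $M$ is spanning.*
3. *If $\mathbb F=\mathbb R$ and $G\mathcal T\subset\mathrm{Sym}_n$ with $G$ invertible, then $M$ is spanning if and only if $GM$ is indefinite.*

*If $\mathcal T$ is symmetrizable and $n\ge4$, statements 1 and 3 hold for every $M\in\mathcal T$ of rank $n-1$.*

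For the rest of this section, $\mathcal T$ is transitive. It is complexified whenever we use algebraic geometry.

#### 2.2.1. Relations on a plane

Let $U$ and $V$ be two copies of $\mathbb C^n$. For $x\in U$ and $v\in V$, write $x\cdot v$ for the functional $N\mapsto x^TNv$ in the dual space $\mathcal T^*$. For subspaces, $U'\cdot V'$ denotes the span of the products. Transitivity says that this product has no zero divisors. Note that $U\cdot v$ has dimension $n$ and is the annihilator of $\mathcal T\cap\mathcal S_v$.

A *relation* on a plane $P=\langle v,w\rangle$ is a nonzero tensor $x\otimes v-y\otimes w$ with $x\cdot v=y\cdot w$. By transitivity, $x$ and $y$ are linearly independent. We call $P$ *simple* if it has exactly one relation up to scaling.

Parts 1 and 2 of the next lemma are standard; see [6].

**Lemma 2.6.**

1. *The morphism $\Pi:\mathbb P(U)\times\mathbb P(V)\to\mathbb P(\mathcal T^*)$, $([x],[v])\mapsto[x\cdot v]$, is finite. Hence $\dim U'\cdot V'\ge\dim U'+\dim V'-1$ for nonzero subspaces $U',V'$.*
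2. *The variety $\mathcal X$ is irreducible. A generic element has rank $n-1$ and is a generic element of $\mathcal T\cap\mathcal S_v$ for a generic $v$.*
3. *For every $v\neq0$, a generic plane through $v$ is simple or has no relation.*

*Proof.* The pullback of $\mathcal O(1)$ under $\Pi$ is the ample bundle $\mathcal O(1,1)$. This gives part 1.

The pairs $([v],M)$ with $Mv=0$ form a vector bundle of total dimension $\dim\mathcal T-1$. It maps onto $\mathcal X$, whose dimension is at least this large. The fibres are the spaces $\mathbb P(\ker M)$, so the generic fibre is a point. This gives part 2.

Suppose that the relations on a generic plane $\langle v,w\rangle$ through $v$ span a space of dimension $k\ge1$. Then $\{y:y\cdot w\in U\cdot v\}$ has dimension $k$ for generic $w$. Thus $\Pi^{-1}(\mathbb P(U\cdot v))$ has dimension at least $(n-1)+(k-1)$. Finiteness forces $k=1$. ∎

A generic plane has a relation in two evident situations. If $\dim\mathcal T=2n-1$, this follows by counting dimensions. If $\mathcal T\subset\mathrm{Sym}_n$, then $w\otimes v-v\otimes w$ is a relation. Up to a change of basis, there are no other situations.

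**Theorem 2.7.** *Let $\mathcal T$ be transitive with $\dim\mathcal T\ge2n$. If a generic plane has a relation, then $\mathcal T$ is symmetrizable.*

*Proof.* See Appendix A. ∎

#### 2.2.2. Pencils with a null vector of degree one

Let $M\in\mathcal T$ have rank $n-1$ and kernel $\langle v\rangle$. We call $w\notin\langle v\rangle$ *admissible* if the system
$$
Nv=-Mw,\qquad Nw=0 \tag{2.1}
$$
has a solution $N\in\mathcal T$. In that case $(M+tN)(v+tw)=0$, so $N\in\operatorname{Star}(M)$.

Replacing $(w,N)$ by $(cw+c'v,\,cN+c'M)$ shows that admissibility depends only on the plane $\langle v,w\rangle$. By duality, $w$ is admissible if and only if
$$
x^TMw=0\quad\text{for every relation }x\otimes v-y\otimes w. \tag{2.2}
$$
For real data, solvability of (2.1) over $\mathbb C$ implies solvability over $\mathbb R$.

**Lemma 2.8.** *If the admissible vectors in $\mathbb F^n$ span $\mathbb F^n/\langle v\rangle$, then $M$ is spanning.*

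*Proof.* Let $N\in\mathcal T_M$. Since $Nv\in\operatorname{im}M$, some linear combination $N'$ of solutions of systems (2.1) satisfies $N'v=Nv$. Then $N-N'\in\mathcal T\cap\mathcal S_v\subset\operatorname{Star}(M)$. ∎

**Proposition 2.9.** *Let $n\ge3$. For generic $M\in\mathcal X$, the complex admissible vectors span $V/\langle v\rangle$.*

*Proof.* The property is constructible. By Lemma 2.6, it suffices to prove it for generic $v$ and generic $M\in\mathcal T\cap\mathcal S_v$. If a generic plane has no relation, then a generic $w$ is admissible by (2.2). We may therefore assume that a generic plane is simple.

Assigning to a simple plane its relation defines a rational map from the Grassmannian to $\mathbb P(U\otimes V)$. It extends to an open set $\Omega$ whose complement has codimension at least two. For $P=\langle v,w\rangle\in\Omega$, its value is a relation $x\otimes v-y\otimes w$, and $L_P=\langle x,y\rangle$ depends only on $P$. Call the flag $\langle v\rangle\subset P$ *good* if $P\in\Omega$ and $L_P\cdot P\not\subset U\cdot v$. Since $y\cdot w=x\cdot v$, the second condition is equivalent to
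$$
x\cdot w\notin U\cdot v. \tag{2.3}
$$

We claim that the flags that are not good have codimension at least two. If $P$ is simple, all its flags are good, because $x\cdot w=x'\cdot v$ would give a second independent relation. For any $P\in\Omega$, all but finitely many of its flags are good. Otherwise, a fixed nonzero $f\in L_P\cdot P$ would lie in $U\cdot v$ for every nonzero $v\in P$. Writing $f=z(v)\cdot v$ would then define a nonzero regular map $z$ on $P\setminus\{0\}$ that is homogeneous of degree $-1$, which is impossible. The claim follows.

Consequently, for generic $v$, a generic line in $\mathbb P(V/\langle v\rangle)$ consists of good flags, and all but finitely many of its planes are simple. Parametrize it by $w(t)=t_0w_0+t_1w_1$. Along this line, the relation can be written as
$$
x(t)\otimes v-y(t)\otimes w(t),
$$
where $x$ and $y$ are homogeneous of degrees $\delta+1$ and $\delta$ and have no common zero. Since $y\ne0$, we have $\delta\ge0$.

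The binary forms
$$
h_M(t)=x(t)^TMw(t),\qquad M\in\mathcal T\cap\mathcal S_v,
$$
have degree $\delta+2\ge2$. By (2.3), they have no common zero. By Bertini's theorem, a generic $h_M$ has $\delta+2$ distinct zeros, all at simple planes. These zeros are admissible by (2.2), and they span the line. Finitely many generic lines span $\mathbb P(V/\langle v\rangle)$, which proves the result. ∎

#### 2.2.3. Symmetric structures

Let $\mathcal T\subset\mathrm{Sym}_n$. Applying (2.2) to $w\otimes v-v\otimes w$ shows that every admissible $w$ is *isotropic*, that is, $w^TMw=0$. The converse holds if $\langle v,w\rangle$ is simple. The nonsimple planes through $v$ may form a hypersurface, and we must show that it never contains the isotropic cone.

**Proposition 2.10.** *Let $n\ge4$, and let $M\in\mathcal T\subset\mathrm{Sym}_n$ have rank $n-1$ and kernel $\langle v\rangle$. If $\mathbb F=\mathbb R$, assume that $M$ is indefinite. Then $\mathbb F^n/\langle v\rangle$ has a basis of isotropic vectors $w_1,\dots,w_{n-1}$ such that every plane $\langle v,w_j\rangle$ is simple.*

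*Proof.* Put $W=V/\langle v\rangle$ and $m=n-1$. Regard $E=\mathcal T\cap\mathcal S_v$ as a space of symmetric bilinear forms on $W$, and define
$$
q:W\to E^*,\qquad q(w)(N)=w^TNw.
$$
The kernel of the differential $dq_w$ is $\{y:y\cdot w\in U\cdot v\}/\langle v\rangle$. Thus $\langle v,w\rangle$ is simple exactly when $dq_w$ is injective. By Lemma 2.6, this holds for generic $w$. Hence the closure $Z\subset\mathbb P(E^*)$ of the projectivized image of $q$ has dimension $m-1$. Its section $Z'$ by the hyperplane defined by $M\in E$ has dimension at least $m-2$.

Let $Q\subset W$ be the isotropic cone. It is smooth away from zero, and it is irreducible because $m\ge3$. Take $\zeta\in Z'$ and unit vectors $u_k\in W$ with $[q(u_k)]\to\zeta$. Then $u_k^TMu_k=o(\|q(u_k)\|)$. Since $M$ is nondegenerate on $W$, there are $u_k'\in Q$ with
$$
\|u_k'-u_k\|=O(|u_k^TMu_k|)=o(\|q(u_k)\|).
$$
The map $q$ is Lipschitz on bounded sets, so $[q(u_k')]\to\zeta$ as well.

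It follows that the cone $q(Q)$ has dimension at least $m-1=\dim Q$. For generic $w\in Q$, the map $dq_w$ is therefore injective on the tangent space of $Q$. Every $y\in\ker dq_w$ lies in this tangent space, since $M\in E$ gives $y^TMw=0$. So $dq_w$ is injective for generic $w\in Q$.

A Zariski dense subset of $Q$ spans $W$. In the real indefinite case, $Q$ has smooth real points, so its real points are Zariski dense. ∎

*Proof of Theorem 2.5.* Statement 1 follows from Proposition 2.9 and Lemma 2.8. In statement 2, Theorem 2.7 shows that a generic plane has no relation. For generic real $v$, a generic real $w$ is then admissible, and Lemma 2.8 applies.

Left multiplication by an invertible matrix preserves the spanning property, so in the symmetrizable case we may take $G=I$. If $\mathbb F=\mathbb R$ and $M$ is semidefinite of rank $n-1$, Lemma 2.3 shows that $\operatorname{Star}(M)$ is a subspace of codimension $n-1$ in $\mathcal T_M$. For $n\ge4$, all other matrices of rank $n-1$ are spanning by Proposition 2.10 and Lemma 2.8.

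Finally, let $n=3$ and let $M$ be real, generic and indefinite. The line $\mathbb P(V/\langle v\rangle)$ has exactly two isotropic points, and both are real. By Proposition 2.9, both are admissible. ∎

**Corollary 2.11.** *Let $\mathcal T$ be the Toeplitz matrices of order $n\ge4$. A singular $M\in\mathcal T$ fails to be spanning if and only if $\mathbb F=\mathbb R$ and $JM$ is semidefinite of rank $n-1$. The same holds for Hankel matrices with $M$ in place of $JM$.*

*Proof.* Theorem 2.5 covers rank $n-1$. If the rank is smaller, $\operatorname{Star}(M)$ contains all rank-one Toeplitz matrices $[a^{i-j}]$ with $a\neq 0$, and these span $\mathcal T$. ∎

The restriction $n\ge4$ is needed. Let $M$ be the $3\times3$ Hankel matrix with antidiagonals $(0,1,0,0,0)$. A Hankel matrix with antidiagonals $(h_0,\dots,h_4)$ lies in $\operatorname{Star}(M)$ exactly when
$$
h_4=h_2h_3=h_0h_3^2+h_2^3=0.
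$$
This forces $h_2=0$, whereas $\mathcal T_M=\{h_4=0\}$. The next example concerns the dimension assumption in statement 2.

**Example 2.12.** Let $\mathcal T_0\subset\mathbb R^{3\times3}$ be spanned by $M=\operatorname{diag}(1,1,0)$, by $\operatorname{diag}(0,0,1)$, and by the matrices
$$
N=\begin{bmatrix}0&z&x\\-x&0&y\\z&-y&0\end{bmatrix}.
$$
We have $\det(M+tN)=t^2(y^2-xz)+t^3y(x^2+z^2)$. The conic and the cubic meet in six distinct points, of which two are real. Hence $\operatorname{Star}(M)$ spans three of the four dimensions of the tangent space.

The six intersections are transversal by Bézout's theorem, so this persists under small perturbations of the structure and of the singular matrix. Transitive structures are dense among five-dimensional ones, since they form a Zariski open set containing the Hankel structure. We obtain a transitive structure of dimension $2n-1$ with an open set of nonspanning matrices. It is not symmetrizable, since the generic span would then have dimension two or four.

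## 3. Structured distance to singularity

Section 3.1 describes where the nonregularized method can stop. Sections 3.2 and 3.3 give lower and upper bounds on the number of iterations.

### 3.1. Terminal points

We call $M\in\mathcal X$ *terminal* for $A$ if no singular space through $M$ contains a point of $\mathcal T$ that is closer to $A$. We call $M$ *stationary* if $A-M\perp\mathcal T_M$.

**Proposition 3.1.** *A matrix $M\in\mathcal X$ is terminal for $A$ if and only if $A-M\perp\operatorname{Star}(M)$. Hence $M$ is spanning if and only if it is stationary for every $A\in\mathcal T$ for which it is terminal.*

*Proof.* If $M\in S$, then $M$ is the point of $\mathcal T\cap S$ nearest to $A$ exactly when $A-M\perp\mathcal T\cap S$. The union of these intersections is $\operatorname{Star}(M)$. ∎

Thus terminal and stationary points coincide for all sparsity patterns, and for complex Toeplitz matrices of order at least four. In the real Toeplitz case, the inertia of the input usually decides what happens at the solution.

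**Corollary 3.2.** *Let $A$ be a nonsingular real Toeplitz matrix of order $n\ge4$, and let $M_*$ be a nearest singular real Toeplitz matrix. Then $M_*$ has rank $n-1$. If $JA$ has at least two eigenvalues of each sign, then $JM_*$ is indefinite and $M_*$ is spanning. If $JA$ is definite, then $M_*$ lies in an $(n-1)$-parameter family of terminal points.*

*Proof.* The matrix $M_*$ is terminal. If its rank were less than $n-1$, Corollary 2.11 would give $A-M_*\perp\mathcal T$, and so $A=M_*$.

The segment from $JA$ to $JM_*$ is nonsingular except at its endpoint. Hence the inertia of $JM_*$ is that of $JA$ with one sign replaced by zero. This proves the second claim.

If $JA$ is definite, take $v$ near a null vector of $M_*$, and let $M$ be the projection of $A$ onto $\mathcal T\cap\mathcal S_v$. By continuity, $JM$ is semidefinite of rank $n-1$. It follows from Lemma 2.3 that $M$ is terminal. ∎

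### 3.2. A lower bound for the regularized iteration

For $B\in\mathcal T$ and a singular space $S$, the Tikhonov objective of [16] and its minimum over $S$ are
$$
g_\varepsilon(B,S)=\|B-A\|^2+\frac{\operatorname{dist}(B,S)^2}{\varepsilon},\qquad
\varphi_\varepsilon(B)=\|B-A\|^2+\frac{\sigma_n(B)^2}{\varepsilon}.
$$
One inner iteration chooses a space $S$ containing a nearest unstructured singular matrix $\widehat B$ to $B$. It then moves to the minimizer $B^+$ of $g_\varepsilon(\cdot,S)$ on $\mathcal T$. We include the nonregularized method as the case $\varepsilon=0$, reading the penalties as constraints.

Put $\|N\|_S^2=\|N\|^2+\operatorname{dist}(N,S)^2/\varepsilon$. Expanding the quadratic around $B^+$, as in [16, Proposition 3.10], gives
$$
D:=\varphi_\varepsilon(B)-g_\varepsilon(B^+,S)=\|B^+-B\|_S^2\le\varphi_\varepsilon(B)-\varphi_\varepsilon(B^+). \tag{3.1}
$$

Let $B$ be real symmetric, and let $Q$ be an orthogonal matrix of eigenvectors whose last column $v$ corresponds to $\sigma_n(B)$. We call a space *aligned* if it has the form
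$$
\{C:(Q^TCQ)_{I,K}=0\},\qquad I\cup K=\{1,\dots,n\},\quad I\cap K=\{n\}.
$$
The default choice $\mathcal S_v$ of [16] is aligned. If $B$ has distinct singular values, so is every space that [16] constructs from the singular value decomposition.

The results below are stated for symmetric structures where needed. They also cover Toeplitz matrices, because multiplication by $J$ is an isometry.

**Theorem 3.3.** *Let $\mathbb F=\mathbb R$, $\mathcal T\subset\mathrm{Sym}_n$ and $\varepsilon\ge0$. Let $B_0,\dots,B_k$ be successive iterates such that, for some $\tau,\kappa>0$,*
$$
\sigma_n(B_i)\le\tau,\qquad\sigma_{n-1}(B_i)\ge2\tau,\qquad\sigma_1(B_i)\le\kappa\,\sigma_{n-1}(B_i).
$$
*Suppose that, at each step, either $\widehat B_i$ is semidefinite or the chosen space is aligned. Then the angle $\theta$ between $\ker\widehat B_0$ and $\ker\widehat B_k$ satisfies*
$$
\theta^2\le\frac{\pi^2(1+\sqrt\kappa)^2}{4\tau^2}\;k\varepsilon\,\bigl(\varphi_\varepsilon(B_0)-\varphi_\varepsilon(B_k)\bigr).
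$$

*Proof.* Let $v_i$ be a unit null vector of $\widehat B_i$, with $B_iv_i=\lambda_iv_i$. Let $S$ be the space used at this step, and put $N=B_{i+1}-B_i$.

If $S$ is aligned, then for every $j$ one of $(j,n)$ and $(n,j)$ belongs to $I\times K$. Symmetry of $N$ gives $\|Nv_i\|\le\operatorname{dist}(N,S)$. Otherwise Lemma 2.3 applies. In both cases, (3.1) gives
$$
\|Nv_i\|^2\le(1+\sqrt\kappa)^2\,\varepsilon\,\bigl(\varphi_\varepsilon(B_i)-\varphi_\varepsilon(B_{i+1})\bigr).
$$

We now use the residual argument of Davis and Kahan [5]. We have $(B_{i+1}-\lambda_iI)v_i=Nv_i$, and the eigenvalues of $B_{i+1}$ on $v_{i+1}^\perp$ are at distance at least $\tau$ from $\lambda_i$. The angle $\theta_i$ between successive kernels therefore satisfies
$$
\theta_i\le\frac\pi2\sin\theta_i\le\frac{\pi}{2\tau}\|Nv_i\|.
$$
Finally, $\theta^2\le k\sum_i\theta_i^2$, and the decreases telescope. ∎

### 3.3. A rate independent of the regularization

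For $\widehat Bv=0$ and $\widehat Bw\ne0$, consider the singular space
$$
\mathcal S_{v,w}=\{C:Cv,\,Cw\in\langle\widehat Bw\rangle\}.
$$
It contains $\widehat B$ and is defined by an $(n-1)\times2$ zero block. It is aligned when $w$ is an eigenvector. Proposition 2.10 suggests taking $w$ isotropic instead.

> **Procedure 3.1.** Choosing a singular space for a real symmetric $B$.
>
> **Step 1.** Compute $\widehat B$ and a null vector $v$ from an eigendecomposition of $B$. If $\widehat B$ is semidefinite, return $\mathcal S_v$.
>
> **Step 2.** Draw independent uniform unit vectors $\xi_+$ and $\xi_-$ from the positive and negative spectral subspaces of $\widehat B$. Set $w=(|\widehat B|^\dagger)^{1/2}(\xi_++\xi_-)$, where $|\widehat B|=(\widehat B^2)^{1/2}$.
>
> **Step 3.** Return whichever of $\mathcal S_v$ and $\mathcal S_{v,w}$ gives the larger decrease $D$.

Up to scaling, every nonzero isotropic vector orthogonal to $\ker\widehat B$ can arise in Step 2.

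We call $M_*\in\mathcal X$ a *nondegenerate minimizer* if $\mathcal T_{M_*}\ne\mathcal T$ and the restriction of $\|\cdot-A\|^2$ to $\mathcal X$ has zero gradient and positive definite Hessian at $M_*$. The first condition implies that $M_*$ has rank $n-1$ and that $\mathcal X$ is smooth there.

At such smooth points $M$, let $\nu(M)$ be the largest number with the following property: for every real-linear functional $\ell$ on $\mathcal T_M$, some unit $N\in\operatorname{Star}(M)$ satisfies $|\ell(N)|\ge\nu(M)\|\ell\|$. Then $M$ is spanning exactly when $\nu(M)>0$. We call $M_*$ *uniformly spanning* if $\nu$ is bounded away from zero near $M_*$. The function $\nu$ is semialgebraic, hence continuous on a dense open set. On that set, the two notions agree.

**Theorem 3.4.** *Let $M_*$ be a nondegenerate minimizer, and assume one of the following.*

- *(a) The matrix $M_*$ is uniformly spanning, and each step uses a singular space through $\widehat B$ that maximizes $D$.*
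- *(b) We have $\mathbb F=\mathbb R$ and $n\ge4$, the structure $\mathcal T\subset\mathrm{Sym}_n$ is transitive, $M_*$ is indefinite, and each step uses Procedure 3.1.*

*Then there are a compact neighbourhood $\mathcal N$ of $M_*$ in $\mathcal T$ and constants $\eta,\varepsilon_0>0$ and $\rho<1$ with the following property. For every $0\le\varepsilon\le\varepsilon_0$ and every $B_0\in\mathcal N$ with $\varphi_\varepsilon(B_0)\le\|M_*-A\|^2+\eta$,*
$$
\mathbb E\,e_k\le\rho^ke_0,\qquad\text{where } e_k=\max\Bigl\{\varphi_\varepsilon(B_k)-\min_{\mathcal N}\varphi_\varepsilon,\;0\Bigr\}.
$$
*In case (a), the bound is deterministic.*

*Proof.* We write the proof for $\varepsilon>0$. For $\varepsilon=0$, set $s=0$ below and omit the terms involving $s$ or $\varepsilon$. Positive constants $c$ and $C$ may change from line to line, but do not depend on $\varepsilon$.

*Step 1: coordinates.* Near $M_*$, the function $s(B)=\det B/(\sigma_1(B)\cdots\sigma_{n-1}(B))$ is a smooth submersion from $\mathcal T$ to $\mathbb F$, and $|s|=\sigma_n$. Complete it to coordinates $(z,s)$ centred at $M_*$, and let $\mathcal N$ be a small product of closed balls.

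In these coordinates, $\varphi_\varepsilon=f(z,s)+|s|^2/\varepsilon$ with $f$ smooth, $\nabla_zf(0,0)=0$ and $\nabla_z^2f(0,0)\succ0$. For small $\mathcal N$ and $\varepsilon_0$, the Hessian of $\varphi_\varepsilon$ on $\mathcal N$ is at least $c\operatorname{diag}(I,I/\varepsilon)$. The standard gradient inequality for strongly convex functions [17], in this weighted norm, gives
$$
e(B):=\varphi_\varepsilon(B)-\min_{\mathcal N}\varphi_\varepsilon\le C\bigl(\|\nabla_z\varphi_\varepsilon\|^2+\varepsilon\|\nabla\varphi_\varepsilon\|^2\bigr). \tag{3.2}
$$
In particular, $e(M_*)\le C\varepsilon$.

Let $\mathcal B$ be the set of starting points allowed in the theorem. Strong convexity at $M_*$ shows that, on $\mathcal B$,
$$
\|z\|^2+|s|^2/\varepsilon\le C(\eta+\varepsilon),\qquad e(B)\le\eta+C\varepsilon. \tag{3.3}
$$

*Step 2: the decrease along a direction.* The function $g_\varepsilon(\cdot,S)$ dominates $\varphi_\varepsilon$ and equals it at $B$. They therefore have the same differential $\ell$ at $B$. Minimizing along a nonzero $N\in\mathcal T$ gives
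$$
D\ge\frac{\ell(N)^2}{4\|N\|_S^2}. \tag{3.4}
$$
Since $\|N\|_S^2\le(1+1/\varepsilon)\|N\|^2$, every choice of $S$ gives
$$
D\ge c\,\varepsilon\|\nabla\varphi_\varepsilon\|^2. \tag{3.5}
$$
It remains to control $\nabla_z\varphi_\varepsilon$. Its norm is comparable to the norm of $\ell$ on the tangent space $L_B$ of the level set of $s$ through $B$.

*Step 3: case (a).* Let $B=(z,s)\in\mathcal B$ and $M=(z,0)$. The spaces $L_B$ and $\mathcal T_M$ make an angle $O(|s|)$. Uniform spanning thus provides a unit $N\in\operatorname{Star}(M)$ with
$$
|\ell(N)|\ge c\|\nabla_z\varphi_\varepsilon\|-C|s|\,\|\nabla\varphi_\varepsilon\|.
$$
The matrices $\widehat B$ and $M$ have rank $n-1$, lie near $M_*$, and differ by $O(|s|)$. Hence $\widehat B=XMY$ with $X,Y=I+O(|s|)$.

The space $S=\langle\widehat B,XNY\rangle$ is singular, and $\operatorname{dist}(N,S)=O(|s|)$. By (3.3), $\|N\|_S\le C$. By (3.4), this space, and therefore also the best space, gives
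$$
D\ge c\|\nabla_z\varphi_\varepsilon\|^2-C\varepsilon\|\nabla\varphi_\varepsilon\|^2.
$$
Together with (3.2) and (3.5), this yields $D\ge c\,e(B)$.

*Step 4: case (b).* Here $s$ is, up to a fixed sign, the eigenvalue of $B$ nearest to zero. Hence $L_B=\{N\in\mathcal T:v^TNv=0\}$. Choose $w_1,\dots,w_{n-1}$ for $M_*$ by Proposition 2.10, normalized as in Step 2 of the procedure.

For $B$ near $M_*$ and $w$ in a small fixed neighbourhood $W_j$ of $w_j$, the plane $\langle v,w\rangle$ is simple. The map $N\mapsto(Nv,Nw)$ on $\mathcal T$ then has constant rank $2n-1$. If $w$ is isotropic for $\widehat B$, the system $Nv=-\widehat Bw$, $Nw=0$ is compatible with the only relation. Its minimum-norm solution $N(w)$ depends continuously on $(B,w)$ and lies in $\mathcal S_{v,w}\cap L_B$.

At $B=M_*$, the space $\mathcal T\cap\mathcal S_v$ and the matrices $N(w_j)$ span $L_B$, by the proof of Lemma 2.8. By continuity, they span it with a uniform constant for nearby $B$ and arbitrary isotropic $w_j'\in W_j$ in place of $w_j$, after shrinking the neighbourhoods. Consequently, the inequality
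$$
|\ell(N)|\ge c\,\|N\|\,\|\nabla_z\varphi_\varepsilon\|
$$
holds either for some nonzero $N\in\mathcal T\cap\mathcal S_v$, or, for some $j$, for all $N(w)$ with isotropic $w\in W_j$. Indeed, otherwise we could select a failing $w_j'$ in every $W_j$.

The distribution of the vector drawn by the procedure depends weakly continuously on $B$, and its support at $M_*$ contains every $w_j$. Each $W_j$ is therefore hit with probability at least some $p_0>0$, uniformly for $B$ near $M_*$. The directions just found lie in the corresponding spaces, so $\|N\|_S=\|N\|$. By (3.2), (3.4) and (3.5), we obtain $D\ge c\,e(B)$ with probability at least $p_0$.

*Step 5: iteration.* We may assume $c\le1$, and we put $p_0=1$ in case (a). If $B_k\in\mathcal B$, the conditional expectation of $e_{k+1}$ is at most $(1-cp_0)e_k$.

If $e_{k+1}=0$, all later errors vanish by monotonicity. Otherwise, (3.1) gives $\|B_{k+1}-B_k\|^2\le e_k$. For small $\eta$ and $\varepsilon_0$, (3.3) then places $B_{k+1}$ in $\mathcal N$, and hence in $\mathcal B$. The result follows by induction. ∎

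## 4. Conclusion and future work

The best singular space improves every nonstationary matrix exactly when the singular spaces through each matrix span its tangent space. We proved this spanning property for all sparsity patterns, and characterized it for Toeplitz and Hankel matrices of order at least four. We also decided it generically for transitive structures with $n\ge3$, except for real nonsymmetrizable ones of dimension $2n-1$, where Example 2.12 shows another kind of failure.

For real Hankel problems with $n\ge4$, the choice of the second vector defining the zero block changes the order of the local iteration count. Near an indefinite nondegenerate minimizer, eigenvectors require at least a constant times $1/\varepsilon$ steps to turn the kernel by a fixed angle, while random isotropic vectors give a rate independent of $\varepsilon$. Near a semidefinite minimizer of rank $n-1$, no choice avoids the lower bound.

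Our rates concern the inner iteration at fixed $\varepsilon$, and their constants depend on the problem. We have not analyzed continuation in $\varepsilon$ or the augmented Lagrangian variant, and we have not tested Procedure 3.1 numerically. Other nontransitive structures, such as symmetric Toeplitz matrices, also remain to be studied.

## Appendix A. Proof of Theorem 2.7

We use three classical results.

- The closure of a generic fibre of the Gauss map of an irreducible complex projective variety is a linear space [10; 19, Chapter I, Theorem 2.3]. The Gauss map sends a smooth point to its embedded tangent space.
- Every vector bundle on $\mathbb P^1$ is a direct sum of line bundles [11].
- The bilinear maps $\mathbb C^a\times\mathbb C^a\to\mathbb C^{2a-1}$ that have zero divisors are exactly the zeros of the hyperdeterminant. This is a homogeneous polynomial of positive degree, invariant under the three special linear groups [7, Chapter 14, Theorem 3.1].

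It suffices to work over $\mathbb C$. Indeed, the condition $G\mathcal T\subset\mathrm{Sym}_n$ is linear in $G$. For real $\mathcal T$, an invertible complex solution therefore implies an invertible real one.

Put $\Sigma=\mathbb P(U)\times\mathbb P(V)$ and $Y=\Pi(\Sigma)$, so that $\dim Y=2n-2$. Let $Y^\circ$ be a dense open set of smooth points over which $\Pi$ is étale. If $[x\cdot v]\in Y^\circ$, the affine tangent space at this point is $x\cdot V+U\cdot v$, of dimension $2n-1$.

*Step 1: generic planes give generic tangent spaces.* By Lemma 2.6, a generic plane $P=\langle v,w\rangle$ is simple, so $H_P=U\cdot P$ has dimension $2n-1$. Write its relation as $x\cdot v=y\cdot w$, with $x$ and $y$ rational in $(v,w)$. Differentiating with respect to $v$ in a direction $z$ gives
$$
x\cdot z=y'\cdot w-x'\cdot v\in H_P.
$$
Hence $x\cdot V+U\cdot v\subset H_P$.

The rational map $([v],[w])\mapsto([x],[v])$ has finite fibres, since $([y],[w])$ lies in the finite set $\Pi^{-1}([x\cdot v])$. It is therefore dominant. Thus $H_P$ is the tangent space at a generic point of $Y$, and $P\mapsto H_P$ is a dominant map to the image $\mathcal H$ of the Gauss map.

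*Step 2: the Gauss fibres.* For generic $H\in\mathcal H$, define
$$
U_H=\{x:x\cdot V\subset H\},\qquad V_H=\{v:U\cdot v\subset H\},
$$
and let $a$ and $b$ be their dimensions. A point of $\Pi^{-1}(Y^\circ)$ maps to a point with tangent space $H$ exactly when it belongs to $\Sigma_H=\mathbb P(U_H)\times\mathbb P(V_H)$. Thus $\Pi(\Sigma_H)$ is the closure of the Gauss fibre, and is a linear space. By finiteness of $\Pi$,
$$
\dim U_H\cdot V_H=a+b-1,\qquad\dim\mathcal H=2n-a-b.
$$
On the other hand, the fibre of $P\mapsto H_P$ over $H$ is a nonempty open set of planes in $V_H$. Hence $\dim\mathcal H=2(n-2)-2(b-2)$, and so $a=b\ge2$. Moreover, $V_H\ne V$, because $U\cdot V=\mathcal T^*$ has dimension at least $2n$.

*Step 3: we have $a=2$.* This step adapts the weight argument in the proof of [1, Theorem 2.4] to vector bundles on a line.

Suppose that $a\ge3$. Choose generic $v,w,z$, and put $P_t=\langle v,w+tz\rangle$. For $t=0$ and all but finitely many other $t$, Step 2 applied to $H_{P_t}$ gives spaces $U_t$, $V_t\supset P_t$ and $F_t=U_t\cdot V_t$. They extend to subbundles of trivial bundles on $\mathbb P^1$, which split as
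$$
\mathcal U=\bigoplus_{i=1}^{a}\mathcal O(\alpha_i),\qquad
\mathcal V=\bigoplus_{j=1}^{a}\mathcal O(\beta_j),\qquad
\mathcal F=\bigoplus_{k=1}^{2a-1}\mathcal O(\gamma_k).
$$
We list the degrees in nonincreasing order, and write $\bar\alpha,\bar\beta,\bar\gamma$ for their means.

By continuity, multiplication defines a map $\mathcal U\otimes\mathcal V\to\mathcal F$. By transitivity, it has no zero divisors in any fibre. If $e$ is the degree of the hyperdeterminant, the hyperdeterminant of this map is a nowhere vanishing section of
$$
(\det\mathcal F)^{e/(2a-1)}\otimes(\det\mathcal U\otimes\det\mathcal V)^{-e/a}.
$$
This line bundle must have degree zero, and so
$$
\bar\gamma=\bar\alpha+\bar\beta. \tag{A.1}
$$

The product of the first $i$ summands of $\mathcal U$ and the first $j$ summands of $\mathcal V$ lies in the summands of $\mathcal F$ of degree at least $\alpha_i+\beta_j$. By Lemma 2.6, there are at least $i+j-1$ such summands. Thus
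$$
\gamma_{i+j-1}\ge\alpha_i+\beta_j. \tag{A.2}
$$

We average these inequalities. Draw $\vartheta$ uniformly from $[0,1]$ and, given $\vartheta$, let $i-1$ and $j-1$ be independent binomial variables with parameters $a-1$ and $\vartheta$. Every pair $(i,j)$ has positive probability. Since
$$
\int_0^1\binom mr\vartheta^r(1-\vartheta)^{m-r}\,d\vartheta=\frac1{m+1},
$$
each of $i$, $j$ and $i+j-1$ is uniformly distributed on its range. By (A.1), equality holds in (A.2) for all $i$ and $j$. The three degree sequences are therefore arithmetic progressions with the same difference $-d$, where $d\ge0$ is an integer.

The bundle $\mathcal V$ lies in a trivial bundle and has the section $v$, so $\beta_1=0$. If $d=0$, then $\mathcal V$ is spanned by constant sections. This would give $z\in V_0$, which is false because $V_0\ne V$ and $z$ is generic. Hence $d\ge1$ and $\beta_3\le-2$.

The planes $P_t$ form a subbundle $\mathcal O\oplus\mathcal O(-1)$ of $\mathcal V$, which must therefore lie in the first two summands. Its product with $\mathcal U$ lies in the summands of $\mathcal F$ of degree at least $\alpha_a+\beta_2=\gamma_{a+1}$. There are exactly $a+1$ of these, so $\dim U_0\cdot P_0\le a+1$. But $P_0$ is simple, which gives $\dim U_0\cdot P_0\ge2a-1$. This contradicts $a\ge3$.

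*Step 4: the symmetry.* Since $a=2$, the kernel of $U_H\otimes V_H\to U_H\cdot V_H$ is spanned by a tensor of rank two. Hence there is an isomorphism $g:V_H\to U_H$ with $(gv)\cdot w=(gw)\cdot v$ for all $v,w\in V_H$. On $\Sigma_H$, the map $\Pi$ is a double cover that identifies $([gv],[w])$ with $([gw],[v])$. By Step 2, a generic fibre of $\Pi$ lies in a single $\Sigma_H$. Thus $\Pi:\Sigma\to Y$ has degree two.

Since $\Sigma$ is normal and $\Pi$ is finite, $\Sigma$ is the normalization of $Y$ in the function field of $\Sigma$. The involution of this quadratic field extension therefore induces an automorphism $\iota$ of $\Sigma$ with $\Pi\circ\iota=\Pi$.

Every automorphism of $\mathbb P^{n-1}\times\mathbb P^{n-1}$ is a pair of projective transformations, possibly followed by exchanging the factors. The action on $\Sigma_H$ shows that $\iota$ exchanges them. As $\iota$ is an involution, $\iota([x],[v])=([Kv],[K^{-1}x])$ for some invertible $K$.

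Consequently, $(Kw)\cdot v$ and $(Kv)\cdot w$ are nonzero and proportional for all nonzero $v,w$. Their ratio is a regular function on $\mathbb P(V)\times\mathbb P(V)$, hence a constant. Setting $v=w$ shows that the constant is one. Therefore $w^TK^TNv=v^TK^TNw$ for all $v,w$ and all $N\in\mathcal T$, that is, $K^T\mathcal T\subset\mathrm{Sym}_n$. ∎
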